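# Faster exact search of the 3-flip and larger neighborhoods for the set covering problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the set covering problem (SCP), a ground set must be covered at minimum cost by some of $n$ given subsets. Yagiura, Kishida and Ibaraki search the 3-flip neighborhood of a solution in $O(n'tl\min\{n,tl\})$ time, where $n'$ is the number of selected subsets, $t$ is the largest subset size, and $l$ is the largest number of subsets containing one element. We prove three results.

1. For arbitrary $t$, we give a 3-flip algorithm whose worst-case bound is never larger. It is $O(n'tl(t+l))$ when each subset contains $O(1)$ uncovered elements. While the penalty weights are unchanged, the factor $n'$ drops to $\min\{n',t\}$ in the amortized sense.
2. For each fixed $r\ge2$, the $r$-flip neighborhood of any 1-flip optimal solution, feasible or not, can be searched in $2^{O(t)}n'l^{\lfloor(r+2)/4\rfloor}\log(2n'l)$ time. For bounded $t$, up to the logarithm, five flips thus cost $O(n'l)$, and nine flips fit within the previous bound for three.
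3. For every $r\ge6$, this exponent of $l$ is optimal among combinatorial algorithms under the combinatorial clique hypothesis, already for $t=2$.

*Keywords:* Set covering problem; Local search; Large neighborhood; Color-coding; Tree decomposition

## 1. Introduction

### 1.1. Problem definition and historical background

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, and let each $j\in N$ have a nonempty subset $S_j\subseteq M$ and a cost $c_j>0$. The set covering problem is

$$\text{minimize }\sum_{j\in N}c_jx_j\quad\text{subject to}\quad\sum_{j:\,i\in S_j}x_j\ge1\ \ (i\in M),\qquad x\in\{0,1\}^n.$$

As in [19], the search may visit infeasible solutions. Given penalty weights $p_i>0$, a solution is evaluated by $pcost(x)$, its cost plus the total weight of its uncovered elements. The neighborhood $\mathrm{NB}_r(x)$ consists of the vectors within Hamming distance $r$ of $x$. A *round* either finds a neighbor with smaller $pcost$ or establishes that there is none. We use the parameters

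$$n'=\max\Big\{1,\sum_jx_j\Big\},\quad t=\max_j|S_j|,\quad l=\max_i|\{j: i\in S_j\}|,\quad \nu=\min\{n,tl\}.$$

Yagiura, Kishida and Ibaraki [19] obtained one-round times of $O(n+tl)$, $O(n'tl)$ and $O(n'tl\nu)$ for one, two and three flips, each stage being entered after the preceding one fails. Gao et al. [9] added flat moves to their algorithm. Umetani et al. [18] developed a 2-flip search for a multicover problem, and Umetani [17] searched a heuristically chosen part of the 4-flip neighborhood. We know of no earlier improvement of the 3-flip bound for general SCP.

Exact neighborhood search has also been studied for related problems. Komusiewicz and Morawietz [11] treat weighted vertex cover, where $l=2$ and $t$ is the maximum degree. Fischer et al. [8] analyze maximum coverage with a fixed number of subsets in terms of subset size and element frequency. Cygan [5] and Sviridenko and Ward [16] use color-coding to find structured improvements for set packing. Cygan et al. [6] and Bonnet et al. [3] find improving moves for the traveling salesman problem by dynamic programming over decompositions of move patterns.

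### 1.2. General ideas for the proposed algorithms

The algorithm of [19] spends $O(tl)$ time on each promising pair of flips to find a third. Our first algorithm inspects only the candidates that overlap the pair in a relevant element and takes the best other candidate from a heap. A similar use of sorted order appears in [11]. We also avoid repeating searches whose outcome cannot have changed, which is an exact version of the "don't look bits" of Bentley [2].

Our second algorithm uses color-coding [1] and random separation [4] to make the value of a move additive over a small hypergraph. The main new ingredient is Lemma 4: a connected hypergraph with $a$ edges and $\beta$ vertices has a tree decomposition in which every bag is covered by a *connected* set of at most $(a+\beta+2)/4$ edges. Connectedness is the reason that $n'$ occurs only to the first power in the running time. Decompositions with connected bags or connected covers were studied in [7,10,12]; we have not seen this bound elsewhere.

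### 1.3. Outline of the results

Let $z\le t$ be the largest number of uncovered elements in one subset, so that $z=0$ for a feasible solution. Put

$$T=tl^2+\nu(t+lz).$$

**Theorem 1.** *Fix the penalty weights, and let $n'$ and $z$ denote their maxima over the solutions visited. After an initialization in $O(m+nt)$ time, the 3-flip local search can be implemented deterministically so that every round takes $O(n'T)$ time, and the first $R$ rounds together take*

$$O\big(n'T+R\min\{n',t\}\,T\big)$$

*time.*

Since $l\le\nu$ and $z\le t$, we always have $T\le3tl\nu$. If $z=O(1)$, then $T=O(tl(t+l))$.

**Theorem 2.** *Fix $r\ge2$ and let $q=\lfloor(r+2)/4\rfloor$. Let $x$ be any solution, feasible or not, that is locally optimal with respect to $\mathrm{NB}_1(x)$. A deterministic algorithm finds a better solution in $\mathrm{NB}_r(x)$, or concludes that none exists, in time*

$$2^{O(t)}\,n'\,l^{\,q}\log(2n'l).$$

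*The hidden constants depend only on $r$.*

As in [19], the assumption on $\mathrm{NB}_1(x)$ is met by running the 1-flip search first. The factor $2^{O(t)}$ is $l^{o(1)}$ whenever $t=o(\log l)$. Table 1 compares the bounds.

**Table 1.** One-round times.

| Setting | Bound of [19] | This paper |
|---|---|---|
| $r=3$, any $z$, amortized | $O(n'tl\nu)$ | $O(\min\{n',t\}\,tl\nu)$ |
| $r=3$, $z=O(1)$, $n\ge tl$, worst case | $O(n't^2l^2)$ | $O(n'tl(t+l))$ |
| $r=3$, $z=O(1)$, $n\ge tl$, amortized | $O(n't^2l^2)$ | $O(\min\{n',t\}\,tl(t+l))$ |
| $r=3$, bounded $t$ | $O(n'l^2)$ | $O(n'l\log(2n'l))$ |
| $r=4,5$, bounded $t$ | none | $O(n'l\log(2n'l))$ |
| $r=6,\dots,9$, bounded $t$ | none | $O(n'l^2\log(2n'l))$ |

The last result concerns the optimality of $q$.

**Theorem 3.** *Fix $r\ge6$ and $0<\varepsilon\le1$, and let $q=\lfloor(r+2)/4\rfloor$ and $\rho=2q-1$. If the task of Theorem 2 can be solved in $O(n'l^{q-\varepsilon})$ time for $t=2$ and feasible $x$, then a clique of size $\rho$ in a graph with $u$ vertices can be detected in $O(u^{\rho-\varepsilon})$ time. The reduction uses no matrix multiplication.*

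The combinatorial clique hypothesis (see [13]) asserts that such a clique algorithm is impossible for "combinatorial" algorithms, informally those that avoid fast matrix multiplication. Algebraic methods do detect cliques faster [15], so Theorem 3 does not exclude algebraic improvements of Theorem 2.

## 2. Evaluation of moves

The instance is stored as row and column lists, and the current solution also as a list of selected indices. Adding, subtracting and comparing weights takes unit time. Work arrays indexed by $M$ and $N$ are allocated once. We write $c(\cdot)$ and $p(\cdot)$ for total cost and total penalty weight.

Let $X=\{j:x_j=1\}$, and call the members of $X_i=\{j\in X:i\in S_j\}$ the *owners* of $i$. A *move* is a set $J=D\cup A$ of indices to be flipped, with $D\subseteq X$ and $A\subseteq N\setminus X$. Let $S(J)=\bigcup_{j\in J}S_j$. After the move, $i$ is uncovered exactly when $X_i\subseteq D$ and $i\notin S(A)$. Hence the change in $pcost$ is

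$$\Delta(J)=c(A)-c(D)+p(\{i:\emptyset\ne X_i\subseteq D\})-p(\{i\in S(A):X_i\subseteq D\}).\tag{1}$$

The move is *improving* if $\Delta(J)<0$. We put $\pi_j=\Delta(\{j\})$.

Let $U_0$, $U_j$ and $U_{jj'}$ be the sets of elements whose owner sets are $\emptyset$, $\{j\}$ and $\{j,j'\}$, respectively, and let $w(j,k)=p(S_k\cap U_j)$. For distinct $j,j'\in X$ and distinct $k,k'\notin X$, formula (1) gives

$$\Delta(\{j,k\})=\pi_j+\pi_k-w(j,k),\tag{2}$$

$$\Delta(\{j,j',k\})=\Delta(\{j,k\})+\pi_{j'}-w(j',k)+p(U_{jj'}\setminus S_k),\tag{3}$$

$$\Delta(\{j,k,k'\})=\Delta(\{j,k\})+\pi_{k'}-w(j,k')+p\big(S_k\cap S_{k'}\cap(U_0\cup U_j)\big).\tag{4}$$

## 3. Local search with the 3-flip neighborhood

Let $G(x)$ be the bipartite graph in which $j\in X$ and $k\notin X$ are adjacent if $S_k\cap U_j\ne\emptyset$. A move is *linked* if it is the vertex set of a path with one or two edges in $G(x)$. We use the following consequence of Lemmas 1–4 of [19].

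**Lemma 1** ([19]). *If $\mathrm{NB}_3(x)$ contains a better solution and $\mathrm{NB}_1(x)$ does not, then some linked move is improving.*

### 3.1. Searching the moves through one edge

We store the following data.

- For each element, we store the number of its owners and the sum of their indices. These identify a sole owner, or the second of two owners, in constant time.
- We store all $\pi_j$ and a list of the indices with $\pi_j<0$.
- For each $j\in X$, we store a binary min-heap $Q_j$ of its neighbors $k$, with keys $\pi_k-w(j,k)$.
- For each $k\notin X$, we store its neighbors $j$, the values $w(j,k)$, and pointers to its heap entries.

All of this is built in $O(m+nt)$ time. Procedure SCAN in Fig. 1 treats one edge of $G(x)$.

> **Algorithm SCAN$(j,k)$**
>
> **Step 1** Evaluate (2), and evaluate (3) for all neighbors $j'\ne j$ of $k$.
>
> **Step 2** Starting from $y=0$, add $p_i$ to $y(k')$ for every $i\in S_k\cap(U_0\cup U_j)$ and every $k'\notin X$ with $i\in S_{k'}$.
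>
> **Step 3** Traverse $Q_j$ from its root, visiting the children of $k'$ only if $y(k')>0$. Evaluate (4) for each visited $k'\ne k$.
>
> **Step 4** Reset the changed entries of $y$ and return the best move evaluated.

*Fig. 1. Search through the edge $jk$.*

SCAN returns a best move among the paths with at most two edges that contain the edge $jk$. Only Step 3 needs justification. The last term of (4) is $y(k')\ge0$. An unvisited entry has a visited ancestor $k'$ with $y(k')=0$ and no larger key. Since $y(k)>0$, this ancestor differs from $k$, and it gives a move that is at least as good.

Step 1 takes $O(t)$ time, because one pass over $S_k$ and one over $S_j$ give all values $p(U_{jj'}\setminus S_k)$. If $h$ entries of $y$ are positive, Step 3 visits at most $2h+1$ nodes. Thus SCAN takes

$$O(t+lz+l\,|S_k\cap U_j|)\tag{5}$$

time.

To *examine* an index is to scan all edges incident to it. A selected $j$ has at most $\nu$ neighbors and satisfies $\sum_k|S_k\cap U_j|\le tl$, so it is examined in $O(T)$ time. In particular, the sum of (5) over all edges is $O(n'T)$. An unselected $k$ has at most $t$ neighbors and satisfies $\sum_j|S_k\cap U_j|\le t$, so it is examined in $O(t(t+l+lz))$ time.

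### 3.2. Reusing earlier rounds

Some indices are kept in a list and called *active*. We maintain the invariant

(I) every improving linked move contains an active index.

Initially the active indices are the selected ones and the unselected ones that have a neighbor. Fig. 2 describes a round.

> **Algorithm ROUND**
>
> **Step 1** If some $\pi_j<0$, let $J=\{j\}$ and go to Step 4.
>
> **Step 2** If no index is active, report local optimality and exit.
>
> **Step 3** Examine an active index. If an improving move $J$ is found, go to Step 4. Otherwise deactivate the index and return to Step 2.
>
> **Step 4** Call FLIP$(j^*)$ for each $j^*\in J$ and exit.
>
> **Algorithm FLIP$(j^*)$**
>
> **Step 1** Flip $x_{j^*}$ and update the owner data on $S_{j^*}$. Let $P=\{j\in N:S_j\cap S_{j^*}\ne\emptyset\}$.
>
> **Step 2** For each $j\in P$, delete its heap entries, recompute $\pi_j$, and update the list of negative values. If $j$ is unselected, recompute its neighbors and values of $w$, and insert it into its neighbors' heaps.
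>
> **Step 3** Make each unselected member of $P$ active if it has a neighbor, and inactive otherwise. Activate $j^*$ if it is selected. For each $i\in S_{j^*}$ with $|X_i\setminus\{j^*\}|\le2$, activate the owners of $i$.

*Fig. 2. One round of the 3-flip search.*

**Proof of Theorem 1.** An unsuccessful examination shows that its index lies in no improving linked move, so deactivating that index preserves (I).

Next, let $J=D\cup A$ be improving and linked after FLIP$(j^*)$. If $J$ contains $j^*$ or an unselected member of $P$, it contains an active index. Otherwise $J$ was also linked before the flip, and $S(A)\cap S_{j^*}=\emptyset$, so only the third term of (1) can have changed. If it has changed, some $i\in S_{j^*}$ satisfies $\emptyset\ne X_i\setminus\{j^*\}\subseteq D$. As $|D|\le2$, Step 3 of FLIP activates a member of $D$. If it has not changed, $J$ was improving before, and its active index remains active. Thus (I) holds, and Lemma 1 shows that ROUND is correct.

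We have $|P|\le\nu$. Each heap has at most $\nu$ entries, and each index lies in $O(\min\{n',t\})$ heaps. Hence FLIP takes

$$O\big(tl+\nu t+\nu\min\{n',t\}\log(2\nu)\big)=O(\min\{n',t\}\,T)$$

time, using $\log(2\nu)=O(t+l)$ and $\nu l\le tl^2$. A round scans each edge at most twice, and every active unselected index has an edge. This gives the worst-case bound $O(n'T)$.

For the total time, charge each unsuccessful examination to the latest instruction that made its index active, even if the index was already active then. One call of FLIP activates at most $\nu$ unselected and $2t+1$ selected indices. It is therefore charged

$$O\big(\nu t(t+l+lz)+tT\big)=O(tT).$$

If an unselected $k$ is charged to the initialization, it has never belonged to $P$, so its sets $S_k\cap U_j$ are the initial ones. By (5), the initialization is charged $O(n'T)$ in all, including the charges for selected indices. Finally, each round has at most one successful examination, which costs $O(tT)$.

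The first $R$ rounds therefore take $O(n'T+RtT)$ time. They also take $O(Rn'T)$ time, and the theorem follows. □

**Remark.** When the penalty weights change, the data are initialized again. The algorithm of [19] also spends $O(nt)$ time at that point.

## 4. Local search with the $r$-flip neighborhood

In this section, $r$ is fixed and all $\pi_j\ge0$. Let $N'$ consist of the unselected indices whose subsets meet $S(X)$, and let $M'=S(X\cup N')$. Then $|N'|\le n'tl$ and $|M'|\le2n't^2l$. We regard indices and elements as distinct objects.

### 4.1. Making the evaluation additive

A *coloring* is a map $\varphi:X\cup M'\to\{0,\dots,r\}$. An element of $M'$ is *live* if it has at most $r$ owners and none of them has color 0. In particular, uncovered elements of $M'$ are live.

Join two selected indices of nonzero color if they own a common live element, and call the resulting components *blocks*. All owners of a live element lie in one block. For $k\in N'$, let $\Gamma(k)$ be the set of blocks that contain an owner of a live element of $S_k$. For a block $B$ and $h\in\{1,\dots,r\}$, define

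$$f(B)=-c(B)+p(\{i\text{ live}:\emptyset\ne X_i\subseteq B\}),$$

$$f_h(k)=c_k-p(\{i\in S_k:i\text{ live},\ \varphi(i)=h\}).$$

A *selection* consists of a set $\mathcal B$ of blocks, a set $I\subseteq\{1,\dots,r\}$, and indices $k_h\in N'$ for $h\in I$, not necessarily distinct, such that

$$\Gamma(k_h)\subseteq\mathcal B\ \ (h\in I),\qquad |I|+\sum_{B\in\mathcal B}|B|\le r.$$

Its *value* is $\sum_{B\in\mathcal B}f(B)+\sum_{h\in I}f_h(k_h)$. Its move removes the members of the blocks and adds the $k_h$.

**Lemma 2.** *For the move $J$ of any selection, $\Delta(J)$ is at most the value of the selection.*

**Proof.** See Appendix A. □

Our hypergraphs have nonempty edges, which may be repeated. A set of edges is *connected* if it can be ordered so that each edge after the first meets an earlier one. A hypergraph is connected if its edges form a connected set and cover all vertices.

A *pattern* is a connected hypergraph with vertices $1,\dots,\beta$ and edges $e_1,\dots,e_a$, $a\ge1$, together with positive integers $b_1,\dots,b_\beta$ such that $a+\sum_gb_g\le r$. The number of patterns depends only on $r$. A *realization* of a pattern consists of

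- for each vertex $g$, a block $B_g$ with $b_g$ members, all of color $g$;
- for each edge $e_h$, an index $k_h\in N'$ with $\Gamma(k_h)=\{B_g:g\in e_h\}$.

The colors force the blocks to be distinct, so a realization is a selection.

**Lemma 3.** *Suppose that $\mathrm{NB}_r(x)$ contains a better solution. Then colors can be prescribed on at most $r(r+1)t+r$ members of $X\cup M'$ so that, under every coloring that extends them, some pattern has a realization of negative value.*

**Proof.** See Appendix B. □

We use the universal sets of Naor, Schulman and Srinivasan [14]. For $\kappa\le u$, they construct $2^\kappa\kappa^{O(\log\kappa)}\log(2u)$ binary strings of length $u$ that exhibit all $2^\kappa$ assignments on every set of $\kappa$ positions. The construction takes $2^\kappa\kappa^{O(\log\kappa)}u\log(2u)$ time.

Encode each color by $\lceil\log_2(r+1)\rceil$ bits, reading unused codes as 0. This gives a family $\Phi$ of $2^{O(t)}\log(2n'l)$ colorings such that every prescription of the size in Lemma 3 is extended by some member of $\Phi$. The family is built in $2^{O(t)}n'l\log(2n'l)$ time.

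### 4.2. Decomposing a pattern

A *tree decomposition* of a hypergraph is a tree whose nodes carry vertex sets, called *bags*. Every edge must lie in some bag, and the bags containing any given vertex must form a subtree.

**Lemma 4.** *A connected hypergraph with $a\ge1$ edges and $\beta$ vertices has a tree decomposition in which each bag lies in the union of a connected set of at most $\lfloor(a+\beta+2)/4\rfloor$ edges.*

**Proof.** See Appendix C. □

### 4.3. Framework of the entire algorithm

> **Algorithm $r$-FLIP$(x)$**
>
> **Step 1** Construct $N'$, $M'$, the owner lists and $\Phi$.
>
> **Step 2** For every $\varphi\in\Phi$ and every pattern, compute a realization of minimum value, if there is one.
>
> **Step 3** If some value is negative, output the corresponding move. Otherwise report local optimality.

*Fig. 3. Search in $\mathrm{NB}_r(x)$.*

**Proof of Theorem 2.** The algorithm in Fig. 3 is correct by Lemmas 2 and 3. It remains to implement Step 2.

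Fix a coloring and a pattern. The blocks and all $\Gamma(k)$, $f(B)$ and $f_h(k)$ are computed in $O(n't^2l)$ time. For each edge $e_h$, form a table of the tuples $(B_g)_{g\in e_h}$ of blocks that have the required colors and sizes and constitute $\Gamma(k)$ for some $k\in N'$. The weight of a row is the least $f_h(k)$ among such $k$, and we store an index attaining it.

A block with at most $r$ members belongs to $\Gamma(k)$ for at most $L=rtl$ indices $k$. Hence a table has at most $n'L$ rows, and at most $L$ of them contain any given block.

Take the decomposition of Lemma 4. Since $a+\beta\le r$, each bag is covered by a connected set of at most $q$ edges. Enumerate the consistent combinations of rows of their tables, taking the edges in a connected order. There are at most $n'L$ choices for the first edge. Each later edge has a vertex whose block is already fixed, and so offers at most $L$ choices. Restricting these combinations to the bag gives, in $O(n'L^q)$ time, a list of candidate assignments that includes the restriction of every realization.

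Assign each vertex and each edge of the pattern to one bag containing it. Delete a candidate if its restriction to an assigned edge is missing from that edge's table. Give each remaining candidate the sum of the row weights of the assigned edges and the values $f(B_g)$ of the assigned vertices.

Now process the tree from the leaves upward. For each candidate and each child bag, add the least accumulated weight of a child candidate that agrees on the common vertices. If there is none, delete the candidate. By the subtree property, candidates that agree along the tree define one assignment of blocks to all vertices, and each weight is counted once. Thus the minimum at the root is the minimum value of a realization, and backtracking recovers one.

All grouping and matching concerns tuples of $O(1)$ block numbers from $\{1,\dots,n'\}$, so radix sorting performs it in $O(n'L^q)$ time. Summing $O(n't^2l+n'L^q)$ over all patterns and colorings proves the theorem. □

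## 5. Optimality of the exponent

We combine the reduction from cliques to cycles of Lincoln, Vassilevska Williams and Williams [13] with an encoding of cycles as moves.

**Proof of Theorem 3.** Given a simple graph on $u$ vertices, form a digraph with layers indexed modulo $\rho$. Each layer has a node for every sequence of $q-1$ vertices. Whenever $y_1,\dots,y_q$ are pairwise adjacent, draw an arc from $(y_1,\dots,y_{q-1})$ in each layer to $(y_2,\dots,y_q)$ in the next.

The length of every directed cycle is a multiple of $\rho$. A cycle of length $\rho$ corresponds to a cyclic sequence of $\rho$ vertices in which any $q$ consecutive ones are pairwise adjacent. Since $\rho=2q-1$, any two positions lie among $q$ consecutive positions. Such a cycle therefore exists if and only if the graph has a clique of size $\rho$.

Create two elements $v^-,v^+$ for each node $v$, and a selected subset $\{v^-,v^+\}$ of cost $r+1$. For each arc $(v_1,v_2)$, create an unselected subset $\{v_1^+,v_2^-\}$ of cost $r$. Set all penalty weights to $r(r+1)$. The construction takes $O(u^q)$ time and has $t=2$, $n'=\rho u^{q-1}$ and $l\le u+1$. The selected subsets partition the ground set, and no single flip is improving.

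A cycle of length $\rho$ gives an improving move of size $2\rho=4q-2\le r$. Conversely, let $D\cup A$ be an improving move of size at most $r$. It leaves no element uncovered, since $c(D)\le r(r+1)$. Hence $|A|\ge|D|$. Also $r|A|<(r+1)|D|$ and $|D|\le r$, so $|A|=|D|\ge1$.

It follows that $A$ covers exactly the elements of $S(D)$, once each, so its arcs form directed cycles on the nodes of $D$. As $r\le4q+1$ and $q\ge2$, we have $|D|\le2q<2\rho$. Thus there is a cycle of length $\rho$.

Finally, $n'l^{q-\varepsilon}=O(u^{\rho-\varepsilon})$, and the construction fits within this bound because $q\le\rho-1$. □

## 6. Conclusion

For bounded subset size, the exponent of $l$ in the 3-flip search falls from two to one, at the price of a logarithmic factor. For $r$ flips the exponent is $\lfloor(r+2)/4\rfloor$, which for $r\ge6$ is conditionally optimal among combinatorial algorithms. For unrestricted $t$, Theorem 1 improves the bound of [19] when $z\ll t$ and $1\ll l\ll\nu$, and in the amortized sense when $n'\gg t$.

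We obtain no improvement when $t$ is large, $z=\Theta(t)$ and $n'=O(t)$. The constants in Theorem 2 are large, and neither algorithm has been tested computationally.

## Appendix A. Proof of Lemma 2

Let $J=D\cup A$. Since $|D|\le r$ and no member of $D$ has color 0, every element with $\emptyset\ne X_i\subseteq D$ is live. Its owners therefore lie in a single block of $\mathcal B$. Hence the second and third terms of (1) sum to $\sum_{B\in\mathcal B}f(B)$.

Every live element of $S_{k_h}$ satisfies $X_i\subseteq D$, because $\Gamma(k_h)\subseteq\mathcal B$. An element has only one color, so its weight is subtracted in at most one term $f_h(k_h)$. Costs are positive, so $c(A)\le\sum_hc_{k_h}$. Hence the first and last terms of (1) sum to at most $\sum_hf_h(k_h)$. □

## Appendix B. Proof of Lemma 3

Let $J=D\cup A$ be an inclusion-minimal improving move with $|J|\le r$. If $A=\emptyset$, then (1) gives $\Delta(J)\ge\sum_{j\in D}\pi_j\ge0$, a contradiction. Let $k\in A$. If $D=\emptyset$ or $k\notin N'$, then every $i\in S_k$ with $X_i\subseteq D$ lies in $U_0$. In that case (1) gives $\Delta(J)\ge\Delta(J\setminus\{k\})+\pi_k\ge0$, again a contradiction. Therefore $D\ne\emptyset$ and $A=\{k_1,\dots,k_a\}\subseteq N'$ with $a\ge1$.

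Join two members of $D$ if they own a common element $i$ with $X_i\subseteq D$, and let $B_1,\dots,B_\beta$ be the components. Let $Y$ be the set of elements of $S(J)$ with at most $r$ owners. Prescribe the following colors.

- The members of $B_g$ get color $g$.
- All other owners of elements of $Y$ get color 0.
- An element $i\in Y$ gets the least $h$ with $i\in S_{k_h}$, or 0 if there is none.

This prescribes at most $r+r^2t+rt$ colors.

Under any extension, an element of $S(J)$ is live if and only if $X_i\subseteq D$. Consequently each $B_g$ is a block, and each $\Gamma(k_h)$ is contained in $\{B_1,\dots,B_\beta\}$. These blocks and indices form a selection. Each $i\in S(A)$ with $X_i\subseteq D$ is subtracted in exactly one term $f_h(k_h)$, so the computation in Appendix A holds with equality. The value is therefore $\Delta(J)<0$.

Consider the bipartite graph that joins $k_h$ to the blocks in $\Gamma(k_h)$. Each of its components is a selection, and their values sum to $\Delta(J)$. If there were several components, one would have negative value, and Lemma 2 would give an improving proper subset of $J$. So the graph is connected. The sets $e_h=\{g:B_g\in\Gamma(k_h)\}$ are thus nonempty and, with $b_g=|B_g|$, form a pattern that our selection realizes. □

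## Appendix C. Proof of Lemma 4

We explore the hypergraph one edge at a time. Each bag can be covered either from the explored side or from the unexplored side, and we bound the sum of the sizes of the two covers.

**The decomposition.** Let $V$ be the vertex set. The *components* of a set $W\subseteq V$ are those of the graph on $W$ in which two vertices are adjacent if they lie in a common edge. Fix $v_0\in V$.

A *state* consists of a sequence of $s\ge0$ *chosen* edges and a component $C$ of $V\setminus W$, where $W$ is the union of $\{v_0\}$ and the chosen edges. A *boundary edge* is an edge that meets both $W$ and $C$. One exists because the hypergraph is connected. Let $\partial C$ be the set of vertices of $W$ that lie in boundary edges. Every edge meeting $C$ is contained in $C\cup\partial C$.

The root of the tree has bag $\{v_0\}$, and its children are the states with $s=0$. At each state we choose a boundary edge $e$ by the rule below. The bag of the state is $\partial C\cup e$. Its children are obtained by appending $e$ to the chosen edges and taking each component $C'$ of $C\setminus e$.

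This is a tree decomposition. Indeed, $\partial C'$ is contained in the bag of the parent. Each $v\ne v_0$ belongs to $e\cap C$ at exactly one state. At any other state whose bag contains $v$, we have $v\in\partial C$, so $v$ is also in the parent's bag. Likewise, every state whose bag contains $v_0$ has $v_0$ in its parent's bag. This proves the subtree property. For an edge $e'\ne\{v_0\}$, take a deepest state whose $C$ meets $e'$. There $e'\cap C\subseteq e$, so $e'$ lies in the bag.

**The rule.** We partition $W$ into *clusters*, ordered by their creation and starting with $\{v_0\}$. A boundary edge is *wide* if it has at least two vertices in $C$, and *narrow* otherwise. For a cluster $K$, let $\lambda_K$ be the number of times it has been enlarged, and let $d_K$ be the number of boundary edges meeting it. Call $K$ *tight* if $d_K=\lambda_K+1$.

- **(R1)** If there is a wide boundary edge, choose one, and enlarge the last cluster by its vertices in $C$.
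- **(R2)** Otherwise choose a boundary edge, taking one that meets a tight cluster if any cluster is tight. Its vertex in $C$ becomes a new last cluster.

**Claim 1.** *Every boundary edge meets exactly one cluster, and a wide boundary edge meets the last cluster.*

Suppose that a boundary edge meets a cluster $K$ that is not last. Consider the earlier state at which (R2) created the successor of $K$. The edge was a boundary edge then, and it was narrow, so it had only one unexplored vertex. This vertex must still be in $C$. Hence the edge is narrow and meets no cluster later than $K$. The claim follows.

By Claim 1, if $\lambda_K\ge1$, the edges that enlarged $K$ form a connected set with union $K$. If $\lambda_K=0$, then $K$ is a single vertex. In both cases $|K|\ge1+2\lambda_K$. The number of clusters is $s+1-\sum_K\lambda_K$, so

$$|W|\ge s+1+\sum_K\lambda_K.\tag{6}$$

Call an edge *idle* if it is not chosen and does not meet $C$. Let $\gamma$ be the number of idle edges.

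**Claim 2.** *At most $\gamma+1$ clusters other than the last are tight.*

This holds when $s=0$. Pass from a state to a child, and let $\delta$ be the number of newly idle edges. Idle edges stay idle, so $\gamma$ becomes $\gamma+\delta$.

A cluster that is not last in the child has the same vertices and the same $\lambda_K$ as in the parent. It gains no boundary edge, and each boundary edge that it loses is either $e$ or newly idle. By Claim 1, at most $\delta$ of these clusters become tight, apart from the cluster met by $e$. There are three cases.

- Under (R1), $e$ meets only the last cluster, so the new count is at most $\gamma+1+\delta$.
- Under (R2) with no tight cluster in the parent, the new count is at most $1+\delta$.
- Under (R2) with a tight cluster in the parent, the parent has at most $\gamma+2$ tight clusters, including the last. The one met by $e$ loses a boundary edge and ceases to be tight. The new count is at most $\gamma+1+\delta$.

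This proves the claim.

**The two covers.** Consider any state. The $s$ chosen edges together with $e$ form a connected set of $s+1$ edges that covers the bag.

For the second cover, use that $C$ is a component. Growing from one vertex of $C$, we obtain a set $F$ of at most $|C|-1$ edges, each with at least two vertices in $C$, whose intersections with $C$ connect $C$. If $|C|=1$, then $F=\emptyset$. Let $d'_K$ be the number of boundary edges outside $F$ that meet $K$. By Claim 1, $d'_K=d_K$ unless $K$ is last.

For each cluster $K$, add edges to $F$ as follows. If $d'_K\le\lambda_K+1$, add all these $d'_K$ boundary edges. Otherwise add one of them together with the $\lambda_K$ edges that enlarged $K$. The resulting set is connected, since every added boundary edge meets $C$. It covers $C\cup\partial C$, and hence the bag. Let $\iota$ be its size.

We have $2\min\{d'_K,\lambda_K+1\}\le d'_K+\lambda_K$ unless $d'_K=\lambda_K+1$, in which case the left side is larger by one. By Claim 2, this exception occurs for at most $\gamma+2$ clusters. Therefore

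$$2\iota\le2|F|+\sum_K(d'_K+\lambda_K)+\gamma+2.\tag{7}$$

The chosen edges, the idle edges, the edges of $F$ and the boundary edges outside $F$ form four disjoint classes. With Claim 1 and (6), this gives

$$a\ge s+\gamma+|F|+\sum_Kd'_K,\qquad \beta\ge|W|+|C|\ge s+2+|F|+\sum_K\lambda_K.$$

Adding these inequalities and using (7), we get $a+\beta\ge2s+2\iota$. Thus

$$\min\{s+1,\iota\}\le\frac{s+\iota+1}{2}\le\frac{a+\beta+2}{4}.$$

The left side is an integer, so the bag of every state has the required cover. The root bag is covered by one edge, and $\lfloor(a+\beta+2)/4\rfloor\ge1$. □
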